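# Estimation in Every Gaussian Graphical Model using Tractable Subgraphs: Removing Walk-Summability

Claude

*Autonomous unpublished manuscript*

***Abstract*— Estimates in large Gaussian graphical models can be computed by repeated inference on tractable subgraphs. Chandrasekaran, Johnson and Willsky proved that their iteration converges for every choice of subgraphs, update sets and temporary link failures if and only if the model is walk-summable. We show that a different message rule removes this restriction. The new rule also sends and stores one real number per directed link. It converges under the same schedules in *every* positive-definite model, with no acknowledgements, counters, global parameters or bounds on the length of an outage. A quadratic measure of the error never increases, and it shrinks by a fixed factor whenever all links have been used. We give explicit rates that do not depend on the size of the graph. We also prove a converse: in a family of linear rules containing the original one, ours are the only rules with this guarantee, up to a step size. Finally, we describe an over-relaxed version that converges under the same schedules. In its fully local form it needs $\mathcal O((\lambda^{-1/2}+\alpha\lambda^{-1})\log(1/\epsilon))$ iterations when links fail with probability $\alpha\le 1/8$, where $\lambda$ is a scaled smallest eigenvalue of the information matrix.**

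***Index Terms*— Gauss-Markov random fields, embedded trees, subgraph preconditioners, distributed estimation, link failure, auxiliary variables, over-relaxation.**

## I. Introduction

Computing the means of a Gaussian graphical model amounts to solving a sparse positive-definite system $Jx=h$. On a tree this takes linear time and only local communication. On a graph with cycles, one can solve exactly on a tractable subgraph, account for the remaining edges by messages, and repeat. Embedded Trees (ET) [2] and block Gauss-Seidel are of this kind. In a sensor network, links fail and nodes sleep, so the subgraphs cannot be fixed in advance and some messages must be replaced by remembered values [3].

Chandrasekaran, Johnson and Willsky [1] analyzed this setting in great generality. They let the subgraph, the updated variables and the failed links change arbitrarily, and required only that every directed edge be used infinitely often. Their main theorem gives convergence under all such schedules in walk-summable models [4]. Their converse shows that their iteration has this property in no other model, which parallels the Chazan–Miranker theorem for chaotic relaxation [5]. The restriction is substantial. A triangle with all partial correlations equal to $-0.6$ is well conditioned, yet it is not walk-summable.

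Several methods go beyond walk-summability by assuming more about the schedule. Diagonal loading gives convergent double-loop algorithms for all positive-definite models when communication is reliable [6]; see also [7], [8]. Asynchronous relaxation converges in such models under bounded delays with small steps [9], or under bounded delays with random updates [10], [11]. The resilient block Jacobi method of [12] tolerates losses when its step size is sufficiently small.

The work closest to ours in method comes from distributed optimization. Jakovetić, Xavier and Moura [13] and Bastianello, Carli, Schenato and Todescato [14] attach auxiliary variables to directed links, so that a lost packet becomes a skipped coordinate update. We use this idea as well. Their guarantees concern random losses and sums of convex local costs. A Gaussian model need not be given in that form, and passing to the normal equations squares the condition number. The methods of [15], [16] have deterministic guarantees, but keep a copy of the whole unknown vector at every node. One can also run any synchronous solver over a synchronizer [17]. This requires round numbers and retransmission, and a single long outage stalls the whole network.

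In this paper we keep the schedules, the memory and the amount of communication of [1], and change the content of the messages. We prove the following.

1. The new iteration converges in every positive-definite model, under every schedule allowed in [1], and from every initial state (Theorem 1).
2. It has explicit rates under deterministic and random schedules (Theorem 2).
3. Within a three-parameter family that includes the rule of [1], the new rule is forced, up to its loading and step size (Theorem 3).
4. An over-relaxed version keeps the guarantee of Theorem 1 and has a square-root dependence on conditioning when failures are rare (Theorem 4).

To our knowledge, no linear rule with one number per link was previously known to have the first property.

The construction replaces each edge by a path through two auxiliary variables, one stored at each endpoint. Decoupling a quadratic form with auxiliary Gaussians is a classical device [18], [19]. Here it is arranged so that the only coupling across a link is between two variables that change only on reception. As a result, no update ever uses an outdated value.

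Section II gives the background and Section III the algorithm. Section IV interprets the algorithm in an augmented model. Section V contains the convergence theorems, and Section VI treats over-relaxation. Section VII concludes, and the longer proofs are in the appendix.

## II. Gaussian Graphical Models and Subgraph Iterations

### A. Models and estimation

Let $\mathcal G=(V,\mathcal E)$ be a finite graph. We assume that it has no isolated vertices, since these can be solved separately. A Gaussian model on $\mathcal G$ has a potential vector $h$ and a symmetric information matrix $J$, which we scale to have unit diagonal. Thus $J=I-R$, where $R_{s,t}\neq0$ exactly when $\{s,t\}\in\mathcal E$.

The model is *valid* if $J\succ0$. It is *walk-summable* if $I-\bar R\succ0$, where $\bar R$ is the entrywise absolute value of $R$ [4]. Our goal is to compute the mean $\widehat x=J^{-1}h$. For $M\succ0$ we write $\|v\|_M^2=v^TMv$.

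### B. Schedules

We use the communication model of [1, Sec. III-C]. Iteration $n$ has an update set $V_n\subseteq V$ and a set $\mathcal S_n$ of edges with both ends in $V_n$. The edges of $\mathcal S_n$ work in both directions during that iteration. The other directed edges entering $V_n$ form the cut set

$$\kappa_n=\{(s,t): t\in V_n,\ \{s,t\}\in\mathcal E\setminus\mathcal S_n\}.$$

An arbitrary subset $\kappa_n^{\rm active}\subseteq\kappa_n$ delivers its messages within the iteration, and the other messages are lost. The two directions of an edge may fail separately, and a sender is not told of a loss. Let $J_{\mathcal S_n}$ be the principal submatrix of $J$ on $V_n$, with the off-diagonal entries outside $\mathcal S_n$ set to zero.

**Definition 1:** A *schedule* is a sequence $(V_n,\mathcal S_n,\kappa_n^{\rm active})_{n\ge1}$. The directed edge $(s,t)$ is *updated* at iteration $n$ if $\{s,t\}\in\mathcal S_n$ or $(s,t)\in\kappa_n^{\rm active}$. An *epoch* is a finite interval of iterations in which every directed edge is updated. A schedule is *fair* if every directed edge is updated infinitely often.

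A fair schedule contains infinitely many disjoint epochs, whose lengths may be unbounded.

### C. The walk-summable case

In [1], node $t$ stores the last value of $R_{s,t}x_s$ received from each neighbor $s$. It adds the stored values for its cut edges to $h_t$, and the resulting system with matrix $J_{\mathcal S_n}$ is solved.

Theorem 2 of [1] states that in a walk-summable model this iteration converges to $\widehat x$ for every fair schedule and every initial guess. Theorem 3 of [1] states that in every other valid model some fair schedule makes the iteration ill-posed or non-convergent. Any extension to more models must therefore change the rule.

## III. Embedded Subgraph Algorithms for Valid Models

### A. The algorithm

For each edge choose a *loading* $c_{s,t}=c_{t,s}>|R_{s,t}|$, and put

$$\tau_{s,t}=\frac{R_{s,t}}{c_{s,t}}\in(-1,1),\qquad g_{s,t}=c_{s,t}-\frac{R_{s,t}^2}{c_{s,t}}>0 .$$

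The *standard loading* is $c_{s,t}=2|R_{s,t}|$. It gives $\tau_{s,t}=\pm\frac12$ and $g_{s,t}=\frac32|R_{s,t}|$.

Node $t$ holds its estimate $x_t$ and one *memory* $y_{t,s}$ for each neighbor $s$. All initial values are arbitrary. Iteration $n$ has three steps, and any variable not mentioned in a step keeps its value.

1) *Refresh.* For each $(s,t)\in\kappa_n$, node $s$ sends the value that $y_{s,t}$ has at the start of the iteration. If it arrives, node $t$ sets
$$y_{t,s}\leftarrow g_{s,t}\,x_t+\tau_{s,t}\,y_{s,t}. \tag{1}$$

2) *Inference.* For $t\in V_n$, let $(C_n)_{t,t}=\sum_{s:(s,t)\in\kappa_n}c_{s,t}$ and $m_t=\sum_{s:(s,t)\in\kappa_n}y_{t,s}$, with $C_n$ diagonal. Set
$$x_{V_n}\leftarrow(J_{\mathcal S_n}+C_n)^{-1}(h_{V_n}+m). \tag{2}$$

3) *Post-inference.* For both directions of each edge $\{s,t\}\in\mathcal S_n$, set
$$y_{t,s}\leftarrow c_{s,t}\,x_t+R_{s,t}\,x_s. \tag{3}$$

We write $x^{(n)},y^{(n)}$ for the values after iteration $n$. The matrix in (2) has the sparsity pattern of $\mathcal S_n$, so a step costs essentially the same as in [1]. The main difference is that across a cut edge a node sends its *memory*, not its estimate.

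### B. A family of edge rules

To compare the two algorithms, define the mismatch

$$\xi_{t,s}=y_{t,s}-c_{s,t}x_t-R_{s,t}x_s .$$

Consider any refresh that is linear in $x_s,x_t,y_{s,t},y_{t,s}$ and that does nothing when both mismatches on the edge vanish. It has the form

$$y_{t,s}\leftarrow y_{t,s}-\sigma\,\xi_{t,s}+\theta\,\xi_{s,t}, \tag{4}$$

and it requires only one number from $s$.

**Definition 2:** An *edge rule* assigns real parameters $(c,\sigma,\theta)$, with $c\ge0$, to each edge weight $r\in(-1,1)\setminus\{0\}$. Its algorithm consists of (4), (2) and (3).

The rule $(0,1,0)$ is exactly the algorithm of [1]. The rules $(c,\sigma,0)$ add diagonal loading and damping to it. The refresh (1) is the rule $(c,1,r/c)$, for which $x_s$ cancels from (4).

## IV. Interpretation in an Augmented Model

### A. The augmented model

Let $Q$ be the block-diagonal matrix whose block on the pair $(y_{s,t},y_{t,s})$ is

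$$Q_{\{s,t\}}=\begin{pmatrix}c_{s,t}&R_{s,t}\\R_{s,t}&c_{s,t}\end{pmatrix}\succ0,\qquad Q_{\{s,t\}}^{-1}=\frac1{g_{s,t}}\begin{pmatrix}1&-\tau_{s,t}\\-\tau_{s,t}&1\end{pmatrix}.$$

Define $H$ by $(Hy)_t=\sum_sy_{t,s}$, and let $D$ be diagonal with $D_{t,t}=1+\sum_sc_{s,t}$. Both sums run over the neighbors of $t$. Comparing entries gives

$$J=D-HQH^T. \tag{5}$$

The *augmented model* has variables $z=(x,y)$ and parameters

$$\mathbf J=\begin{pmatrix}D&-H\\-H^T&Q^{-1}\end{pmatrix},\qquad \mathbf h=\begin{pmatrix}h\\0\end{pmatrix}.$$

Its graph replaces each edge $\{s,t\}$ by the path $x_s,\ y_{s,t},\ y_{t,s},\ x_t$. We write $\mathbf D$ for the diagonal part of $\mathbf J$.

**Proposition 1:** If $J$ is valid, then $\mathbf J\succ0$. The solution of $\mathbf Jz=\mathbf h$ is $\widehat z=(\widehat x,QH^T\widehat x)$.

**Proof**: By (5), for every $z=(x,y)$,
$$z^T\mathbf Jz=x^TJx+\|y-QH^Tx\|_{Q^{-1}}^2, \tag{6}$$
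so $\mathbf J\succ0$. The second block row of $\mathbf Jz=\mathbf h$ gives $y=QH^Tx$. The first then reads $Jx=h$. □

From now on $J$ is valid, $e=z-\widehat z$ denotes the error, and $\|\cdot\|$ without a subscript means $\|\cdot\|_{\mathbf J}$. By (6),

$$\|x-\widehat x\|_J\le\|e\|. \tag{7}$$

Equality holds when all mismatches vanish, for example at the initial state $x=0$, $y=0$.

### B. Relaxation steps

**Definition 3:** Let $U$ be a set of augmented variables, and let $W$ be a symmetric matrix with $2W-\mathbf J_{U,U}\succ0$. The *relaxation step* $(U,W)$ adds $\Delta=-W^{-1}(\mathbf Jz-\mathbf h)_U$ to $z_U$ and leaves the other variables unchanged.

Since $\mathbf Jz-\mathbf h=\mathbf Je$, a relaxation step acts linearly on the error. If $e'$ is the error after the step, expanding the square gives

$$\|e\|^2-\|e'\|^2=\Delta^T(2W-\mathbf J_{U,U})\Delta\ge0. \tag{8}$$

**Proposition 2:** For every schedule, $J_{\mathcal S_n}+C_n\succ0$, and iteration $n$ consists of two relaxation steps.

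1) The refresh is the step $(U,\mathbf D_{U,U})$ with $U=\{y_{t,s}:(s,t)\in\kappa_n^{\rm active}\}$.
2) Inference and post-inference together are the step $(U,\mathbf J_{U,U})$, where $U$ consists of $x_{V_n}$ and both memories of each edge in $\mathcal S_n$.

**Proof**: The entry of $\mathbf Jz-\mathbf h$ at $y_{t,s}$ is $(y_{t,s}-\tau_{s,t}y_{s,t})/g_{s,t}-x_t$, and the corresponding entry of $\mathbf D$ is $1/g_{s,t}$. So the first step is (1). For this step, $2\mathbf D_{U,U}-\mathbf J_{U,U}$ is block diagonal. An edge with one active direction contributes the block $1/g$. An edge with two contributes $g^{-1}\left(\begin{smallmatrix}1&\tau\\\tau&1\end{smallmatrix}\right)$. Both are positive definite because $|\tau|<1$.

The second step solves the rows $U$ of $\mathbf Jz=\mathbf h$ for $z_U$. The two memory rows of an edge in $\mathcal S_n$ are equivalent to (3). Substituting (3) into the rows $D_{t,t}x_t-\sum_sy_{t,s}=h_t$, for $t\in V_n$, gives (2). In particular, $J_{\mathcal S_n}+C_n$ is a Schur complement of $\mathbf J_{U,U}\succ0$, so it is positive definite. □

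If $(s,t)$ is updated at iteration $n$, then each of $y_{t,s}$ and $x_t$ belongs to one of these two sets $U$. Hence the steps in an epoch cover all the augmented variables.

## V. Convergence Analysis

We need one fact about relaxation steps taken in an arbitrary order. It is a version of classical results on products of projections and paracontractions [20], [21]. A proof is included in Appendix A.

**Lemma 1:** For every finite family of relaxation steps there is a $\gamma>0$ with the following property. Any finite sequence of steps from the family whose sets $U$ cover all the augmented variables multiplies $\|e\|^2$ by at most $1-\gamma$.

**Theorem 1:** Let $J$ be any valid model, and let $c_{s,t}>|R_{s,t}|$ on every edge. Under every schedule, the algorithm (1)–(3) is well-posed and $\|e^{(n)}\|$ is non-increasing. There is a $\gamma>0$, depending only on $J$ and the loadings, such that
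$$\|x^{(n)}-\widehat x\|_J^2\le(1-\gamma)^k\,\|e^{(0)}\|^2$$
whenever the first $n$ iterations contain $k$ disjoint epochs. In particular, $x^{(n)}\to J^{-1}h$ for every fair schedule and every initial state.

**Proof**: Well-posedness and monotonicity follow from Proposition 2 and (8). The graph is finite, so only finitely many different relaxation steps occur over all schedules. The steps of each epoch cover all the variables. Apply Lemma 1 to each epoch, and then use (7). □

The theorem holds for each schedule separately, so the schedule may depend on the iterates. It therefore covers adversarial failures, as well as the adaptive choice of trees in [1, Sec. VI].

**Corollary 1:** Suppose that no link fails. In every valid model, the algorithm converges whenever each vertex lies in $V_n$ infinitely often. In particular, with $V_n=V$ it converges for every sequence of subgraphs.

For explicit rates we use the standard loading and define

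$$\lambda=\lambda_{\min}(D^{-1/2}JD^{-1/2}),\qquad\text{so that}\qquad \frac{\lambda_{\min}(J)}{1+2\max_t\sum_s|R_{s,t}|}\le\lambda\le\lambda_{\min}(J)\le1 .$$

On graphs of bounded degree, $1/\lambda$ is within a constant factor of the condition number of $J$. Let $\bar\lambda$ be the same quantity with $I-\bar R$ in place of $J$. The next result is proved in Appendix B.

**Theorem 2:** With the standard loading, the following hold in every valid model.

1) An epoch of $L$ iterations multiplies $\|e\|^2$ by at most $1-\lambda/(96L)$.
2) Suppose that at each iteration, conditionally on all earlier iterations, each directed edge is updated with probability at least $p$. Then
$$\mathbb E\|e^{(n)}\|^2\le(1-p\lambda/96)^n\,\|e^{(0)}\|^2 .$$
3) If the model is walk-summable, there is a positive vector $v$, independent of the schedule, such that every epoch multiplies $\max_i|e_i|/v_i$ by at most $1-\bar\lambda/4$.

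Part 2 requires no independence between links, and $\mathcal S_n$ may be chosen after the failures are seen. Part 3 shows that walk-summable models have an explicit rate per epoch, however long the epochs are.

We end this section with a converse, proved in Appendix C. The converse in [1] fixes the rule and identifies the models. Ours admits all valid models and identifies the rule.

**Theorem 3:** Suppose that an edge rule is well-posed and converges to $\widehat x$ in every valid model with at most three nodes. Suppose that it does so from every initial state and under every fair schedule in which $\mathcal S_n$ is a fixed forest. Then, for every weight $r$,
$$\sigma>0,\qquad c>|r|,\qquad \theta=\sigma r/c. \tag{9}$$
Conversely, every edge rule satisfying (9) with $\sigma\le1$ satisfies the conclusions of Theorem 1 in every valid model.

Under (9), the update (4) is the refresh (1) taken with step size $\sigma$. Since (9) forces $\theta\ne0$, none of the loaded or damped rules $(c,\sigma,0)$ works in all valid models.

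## VI. Over-Relaxed Iterations

We now apply successive over-relaxation [22] to the augmented model. Over-relaxed steps still satisfy (8), so the guarantee of Theorem 1 is preserved.

### A. The algorithm

Call one direction of each edge *forward* and the other *backward*. The memory $y_{t,s}$ has the type of the direction $(s,t)$. Fix $\omega\in(0,2)$. Iteration $n$ now consists of two relaxation steps, each of the form $(U,\mathbf J_{U,U}/\omega)$.

1) Messages are sent on the forward links of $\kappa_n$. The set $U$ consists of $x_{V_n}$, the memories of the edges in $\mathcal S_n$, and the memories $y_{t,s}$ of the active forward links $(s,t)$.
2) Messages with the new values are sent on the backward links of $\kappa_n$. The set $U$ consists of the memories $y_{t,s}$ of the active backward links $(s,t)$.

Each step computes target values $\tilde z_U$ by solving the rows $U$ of $\mathbf Jz=\mathbf h$, and then sets $z_U\leftarrow z_U+\omega(\tilde z_U-z_U)$. In the second step, the targets are given by (1).

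In the first step, eliminating the memories gives (2) with one change. An active forward link $(s,t)$ contributes $\tau_{s,t}R_{s,t}$ to $(C_n)_{t,t}$ and $\tau_{s,t}y_{s,t}$ to $m_t$, in place of $c_{s,t}$ and $y_{t,s}$. The targets for the memories then follow from (1) and (3), evaluated at $\tilde x$. An iteration thus still uses one solve on $\mathcal S_n$ and one number per directed cut link.

### B. Rate of convergence

**Theorem 4:** Let $J$ be any valid model.

1) For every $\omega\in(0,2)$, the conclusions of Theorem 1 hold for the over-relaxed algorithm, with $\gamma$ depending also on $\omega$.
2) Take the standard loading, $V_n=V$, $\mathcal S_n=\emptyset$, and $\omega=2-\eta$ with $0<\eta\le1$. Suppose that each message is lost with probability at most $\alpha\le1/8$, conditionally on all earlier steps. Then
$$\mathbb E\|e^{(n)}\|^2\le2\exp\!\left(-\frac{\eta\lambda\,n}{144\,(\sqrt\lambda+\eta+12\alpha)^2}\right)\|e^{(0)}\|^2. \tag{10}$$
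In particular, with $\eta=(\sqrt\lambda+\alpha)/2$, the mean-square error falls by a factor $\epsilon\le1/2$ within $\mathcal O\big((\lambda^{-1/2}+\alpha\lambda^{-1})\log(1/\epsilon)\big)$ iterations.

The proof is in Appendix D. The square-root rate persists up to loss probabilities of order $\sqrt\lambda$, whatever the size of the network. By part 1, a wrong estimate of $\lambda$ or $\alpha$ affects only the speed.

For $\alpha\lesssim\sqrt\lambda$, this order is optimal among methods that move information a bounded number of hops per iteration. The standard example is a long chain with weights $r<1/2$ and with $h$ supported at one end. In the limit of infinite length, the mean at distance $k$ is proportional to $q^k$, where $q<1$ and $r(q+1/q)=1$. Both $\log(1/q)$ and $\sqrt\lambda$ have order $\sqrt{1-2r}$ as $r\to1/2$. So information must travel $\Omega(\lambda^{-1/2}\log(1/\epsilon))$ hops.

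The ET iteration of [1] cannot always achieve this order, even in walk-summable models and with the best choice of trees. Take a triangle with weights $r\in(3/8,1/2)$, with $h=\mathbf 1$ and $x^{(0)}=0$. Its residual $h^{(n)}=h-Jx^{(n)}$ satisfies

$$h^{(n)}=(J_{\mathcal S_n}-J)J_{\mathcal S_n}^{-1}h^{(n-1)}\ge0 .$$

For every forest $\mathcal S_n$, the matrix $J_{\mathcal S_n}^{-1}$ is nonnegative with column sums at most $4$. Since $J\mathbf 1=(1-2r)\mathbf 1$, it follows that $\mathbf 1^Th^{(n)}\ge(1-4(1-2r))\,\mathbf 1^Th^{(n-1)}$. Moreover, $\|x^{(n)}-\widehat x\|_J^2\ge(\mathbf 1^Th^{(n)})^2/(3(1-2r))$, with equality at $n=0$. Thus every sequence of trees needs $\Omega(\lambda^{-1}\log(1/\epsilon))$ iterations as $r\to1/2$.

## VII. Conclusion

Walk-summability is not needed for estimation with arbitrary subgraphs and arbitrary temporary link failures. If nodes exchange memories according to (1), the iteration converges in every valid model, with the same memory and communication as in [1]. This choice is essentially unique among edge rules, and it can be accelerated without losing the guarantee.

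Some questions remain open. As in [1], a message here either arrives in its own iteration or is lost, and we have not treated late delivery. Outside the walk-summable class, our explicit deterministic rate depends on the epoch length, although Theorem 1 shows that some rate independent of it exists. Finally, the accelerated bound is proved only for empty subgraphs. It would be useful to know how much more can be gained by combining over-relaxation with adaptively chosen trees.

## Appendix

Throughout, $\Pi_U$ is the $\mathbf J$-orthogonal projector onto the vectors supported on $U$. It satisfies $\|\Pi_Ue\|^2=(\mathbf Je)_U^T\,\mathbf J_{U,U}^{-1}\,(\mathbf Je)_U$.

### A. Proof of Lemma 1

By (8), the decrease of $\|e\|^2$ in a step $(U,W)$ is a positive-definite quadratic form in $(\mathbf Je)_U$. The family is finite, so there is an $a>0$ such that every step decreases $\|e\|^2$ by at least $a^2\|\Pi_Ue\|^2$.

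There is also a $b\ge1$ such that, for all $U$, $U'$ and $e$,
$$\|\Pi_{U\cup U'}e\|\le b\,(\|\Pi_Ue\|+\|\Pi_{U'}e\|).$$
Indeed, the two sides are seminorms with the same kernel, and there are finitely many pairs of sets.

Put $K_0=0$ and $K_j=b(a^{-1}+3K_{j-1})$, an increasing sequence. Consider a sequence of steps that starts from $e$, decreases $\|e\|^2$ by $\delta$ in total, and whose sets have union $Y$. We show by induction on $|Y|$ that
$$\|\Pi_Ye\|\le K_{|Y|}\sqrt\delta .$$

This is trivial if $Y$ is empty. Otherwise, consider the first step after which the union equals $Y$. Let $U$ be its set, let $Y'\subsetneq Y$ be the union of the earlier sets, and let $e'$ be the error just before this step. By induction, $\|\Pi_{Y'}e\|\le K_{|Y|-1}\sqrt\delta$.

The earlier steps are linear and non-expansive, and each of them fixes $e-\Pi_{Y'}e$. Hence $\|e'-e\|\le2\|\Pi_{Y'}e\|$, and
$$\|\Pi_Ue\|\le\|\Pi_Ue'\|+2\|\Pi_{Y'}e\|\le(a^{-1}+2K_{|Y|-1})\sqrt\delta .$$
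The claim follows because $Y=U\cup Y'$. When $Y$ contains all the variables, it reads $\delta\ge K_{|Y|}^{-2}\|e\|^2$. □

### B. Proof of Theorem 2

**Lemma 2:** With the standard loading, $\frac\lambda4\mathbf D\preceq\mathbf J\preceq3\mathbf D$.

**Proof**: Let $\mathbf B=\mathrm{diag}(D,Q^{-1})$ and $X=D^{-1/2}HQ^{1/2}$. Then
$$\mathbf B^{-1/2}\mathbf J\mathbf B^{-1/2}=\begin{pmatrix}I&-X\\-X^T&I\end{pmatrix}.$$
By (5), $XX^T=I-D^{-1/2}JD^{-1/2}$, so the largest singular value of $X$ is $\sqrt{1-\lambda}\le1-\lambda/2$. Hence $\frac\lambda2\mathbf B\preceq\mathbf J\preceq2\mathbf B$. Since $|\tau_{s,t}|=\frac12$, we also have $\frac12\mathbf D\preceq\mathbf B\preceq\frac32\mathbf D$. □

The next lemma adapts a standard argument for cyclic coordinate descent [23].

**Lemma 3:** Suppose that $L$ consecutive iterations start from the error $e$ and decrease $\|e\|^2$ by $\delta$. Let $Y$ be the union of the sets of their relaxation steps. Then
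$$\sum_{i\in Y}\frac{(\mathbf Je)_i^2}{\mathbf D_{i,i}}\le24L\delta .$$

**Proof**: For $1\le k\le 2L$, let $\Delta_k$ be the increment of step $k$, extended by zeros, and let $\delta_k$ be the corresponding decrease. For an inference step, (8) gives $\|\Delta_k\|^2=\delta_k$.

A refresh changes only memories, so $\|\Delta_k\|^2\le\frac32\|\Delta_k\|_{\mathbf D}^2$. By (8), $\delta_k=2\|\Delta_k\|_{\mathbf D}^2-\|\Delta_k\|^2$. Therefore $\|\Delta_k\|_{\mathbf D}^2\le2\delta_k$ and $\|\Delta_k\|^2\le3\delta_k$.

Lemma 2 gives $\|\mathbf J\Delta_k\|_{\mathbf D^{-1}}^2\le3\|\Delta_k\|^2$. There are $L$ steps of each kind, so the Cauchy–Schwarz inequality yields
$$\sum_k\|\mathbf J\Delta_k\|_{\mathbf D^{-1}}\le\sqrt{12L\delta}.$$

For each $i\in Y$, choose a step $k(i)$ whose set contains $i$. If it is an inference step, the $i$th entry of $\mathbf Jz-\mathbf h$ is zero just after it, and we put $u_i=0$. If it is a refresh, that entry has absolute value $u_i=\mathbf D_{i,i}|(\Delta_{k(i)})_i|$ just before it. In both cases,
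$$|(\mathbf Je)_i|\le u_i+\sum_k|(\mathbf J\Delta_k)_i| .$$
Also $\sum_{i\in Y}u_i^2/\mathbf D_{i,i}\le2\delta$. By the triangle inequality, the sum in the lemma is at most $(\sqrt2+\sqrt{12L})^2\delta\le24L\delta$. □

**Proof of theorem**: Lemma 2 gives $\|\mathbf Je\|_{\mathbf D^{-1}}^2\ge\frac\lambda4\|e\|^2$. In an epoch, $Y$ contains all the variables, so Lemma 3 proves part 1.

For part 2, apply Lemma 3 with $L=1$ and condition on the earlier iterations. Each variable lies in $Y$ with probability at least $p$. Hence $24\,\mathbb E\delta\ge p\frac\lambda4\|e\|^2$, and we iterate this bound.

For part 3, we use the weighted maximum norm of [5], [9]. Let $\bar{\mathbf J}$ be the augmented matrix of the valid model $I-\bar R$. Its diagonal is again $\mathbf D$. The matrix $\bar T=I-\mathbf D^{-1}\bar{\mathbf J}$ is the entrywise absolute value of $T=I-\mathbf D^{-1}\mathbf J$. By Lemma 2, the largest eigenvalue of $\bar T$ is at most $\varrho=1-\bar\lambda/4$. The Perron–Frobenius theorem, applied to each connected component, gives $v>0$ with $\bar Tv\le\varrho v$.

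Suppose that $|e|\le av$ entrywise before a step with set $U$, and let $e'$ be the result. A refresh gives $e'_U=(Te)_U$, so $|e'_U|\le\varrho av_U$. An inference step gives $e'_U=(Te')_U$. In that case $a'=\max_{i\in U}|e_i'|/v_i$ satisfies $a'\le\varrho\max(a,a')$, so again $a'\le\varrho a$.

Thus the bound $|e|\le av$ persists, and each variable satisfies $|e_i|\le\varrho av_i$ from its first update onward. An epoch updates every variable. □

### C. Proof of Theorem 3

Under (9), the refresh (4) is the step $(U,W)$ with $U$ as in Proposition 2 and with $W$ diagonal, having entries $1/(\sigma g_{s,t})$. If $\sigma\le1$, then $W\succeq\mathbf D_{U,U}$, so this is a relaxation step. The proof of Theorem 1 then applies unchanged.

For necessity, fix a weight $r$ and its parameters $(c,\sigma,\theta)$. Put
$$J_0=\begin{pmatrix}1&-r\\-r&1\end{pmatrix},\qquad Q_0=\begin{pmatrix}c&r\\r&c\end{pmatrix},\qquad A=\begin{pmatrix}\sigma&-\theta\\-\theta&\sigma\end{pmatrix}.$$
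For $w\in\mathbb R^2$, consider the model on nodes $1,2,3$ given by
$$J=\begin{pmatrix}J_0&-w\\-w^T&1\end{pmatrix},\qquad h=0 .$$
Node 3 is omitted if $w=0$. The model is valid exactly when $\Lambda=J_0-ww^T\succ0$. Take $V_n=V$, and let $\mathcal S_n$ consist of all edges except $\{1,2\}$.

Write $x=(x_1,x_2)$, $y=(y_{1,2},y_{2,1})$ and $M=(1+c)I-ww^T=\Lambda+Q_0$. The matrix $M$ is invertible in every case below. Eliminating $x_3$ from (2) gives $x=M^{-1}y$. We choose an initial state that also satisfies this relation, with $y$ arbitrary. The mismatches are then $y-Q_0x=\Lambda M^{-1}y$, so each iteration acts as
$$y\leftarrow y-ZGy,\qquad G=A\Lambda M^{-1}. \tag{11}$$
Here $Z$ is the diagonal $0$–$1$ matrix recording which memories are refreshed. Convergence of $x$ to zero is equivalent to convergence of $y$ to zero.

*Step 1: $\sigma>|\theta|$.* Take $w=0$ and $Z=I$. The eigenvalues of $G$ are $(\sigma\mp\theta)(1\mp r)/(1+c)$. Convergence requires both to be positive. Hence $\sigma>|\theta|$ and $A\succ0$.

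*Step 2: $c\ge|r|$.* Suppose that $c<|r|$. Let $w$ be an eigenvector of $J_0$ for the eigenvalue $1+|r|$, scaled so that $1+c<w^Tw<1+|r|$. Then $\Lambda\succ0$ and $\det M<0$. So $\det G<0$, and $G$ has a negative eigenvalue. Thus (11) diverges with $Z=I$, a contradiction.

*Step 3: $\theta c=\sigma r$.* We now have $Q_0\succeq0$, so $M\succ0$ and $\det G>0$ in each of these valid models. Suppose that $\theta c\ne\sigma r$. Then $(c,r)$ and $(\sigma,\theta)$ are linearly independent, and some $u\in\mathbb R^2$ satisfies
$$(cu_1+ru_2)(\sigma u_1+\theta u_2)<0 .$$
For $k>0$, take $w=\sqrt{k/(1+k\,u^TJ_0u)}\;J_0u$. The Sherman–Morrison formula gives $\Lambda^{-1}=J_0^{-1}+kuu^T\succ0$, so the model is valid. Since $G^{-1}=(I+Q_0\Lambda^{-1})A^{-1}$,
$$(G^{-1})_{1,1}=\big((I+Q_0J_0^{-1})A^{-1}\big)_{1,1}+k\,\frac{(cu_1+ru_2)(\sigma u_1+\theta u_2)}{\sigma^2-\theta^2}.$$
Fix $k$ large enough that this is negative. Then $G_{2,2}=\det G\cdot(G^{-1})_{1,1}<0$.

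Let $\zeta=(Gy)_2$, and start with $\zeta\ne0$. An iteration with $Z=\mathrm{diag}(0,1)$ multiplies $\zeta$ by $1-G_{2,2}>1$. The choices $Z=\mathrm{diag}(1,0)$ and $Z=I$ give new values of $\zeta$ that differ by $G_{2,2}\zeta\neq0$. So at least one of these two choices leaves $\zeta$ nonzero.

For $j=1,2,\dots$, use $Z=\mathrm{diag}(0,1)$ at least once and until $|\zeta|>j$. Then make one iteration with $Z=\mathrm{diag}(1,0)$ or $Z=I$ that leaves $\zeta$ nonzero. This schedule is fair, and $\zeta=(A\Lambda x)_2$ is unbounded, a contradiction.

Finally, Steps 1 and 3 give $|r|/c=|\theta|/\sigma<1$. This proves (9). □

### D. Proof of Theorem 4

For $0<\omega<2$, each $(U,\mathbf J_{U,U}/\omega)$ is a relaxation step, and the steps of an epoch cover all the variables. Part 1 therefore follows as in Theorem 1.

For part 2, we compare the iteration with its undamped, failure-free version. The idea comes from Haraux's treatment of damped oscillations [24].

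Let $U_{\rm f}$ consist of $x_V$ and the forward memories, and let $U_{\rm b}$ consist of the backward memories. No two memories of the same type are adjacent in the augmented graph. Hence $\|v\|=\|v\|_{\mathbf D}$ whenever $v$ is supported on memories of one type.

Number the steps $k=0,1,\dots$, and let $e_k$ be the error before step $k$. Put $P_k=\Pi_{U_{\rm f}}$ for even $k$ and $P_k=\Pi_{U_{\rm b}}$ for odd $k$. Let $\tilde P_k$ be the projector for the set actually updated at step $k$. Then $F_k=P_k-\tilde P_k$ is also an orthogonal projector, and
$$e_{k+1}=e_k-\omega\tilde P_ke_k,\qquad \|e_k\|^2-\|e_{k+1}\|^2=\omega\eta\,\|\tilde P_ke_k\|^2. \tag{12}$$
We write $\mathbb E_k$ for expectation conditional on the steps before $k$.

*Step 1: the effect of losses.* We claim that, for every $v$,
$$\mathbb E_k\|F_kv\|^2\le4\alpha\|P_kv\|^2. \tag{13}$$
Since $F_k=F_kP_k$, we may assume that $v=(x,y)$ lies in the range of $P_k$. Then $\|F_kv\|$ is the distance from $v$ to the range of $\tilde P_k$. This is at most the norm of the restriction of $v$ to the memories whose messages were lost. Hence
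$$\mathbb E_k\|F_kv\|^2\le\alpha\sum_{t,s}y_{t,s}^2/g_{s,t}.$$
Only one type of memory occurs in $v$, so
$$\|v\|^2=\sum_t\Big(D_{t,t}x_t^2-2x_t\sum_sy_{t,s}+\sum_s\frac{y_{t,s}^2}{g_{s,t}}\Big)\ge\sum_t\Big(\sum_s\frac{y_{t,s}^2}{g_{s,t}}-\frac{(\sum_sy_{t,s})^2}{D_{t,t}}\Big)\ge\frac14\sum_{t,s}\frac{y_{t,s}^2}{g_{s,t}} .$$
The last inequality uses Cauchy–Schwarz and $\sum_sg_{s,t}\le\frac34D_{t,t}$. This proves (13). Because $F_k$ is an orthogonal projector, (13) also shows that the positive semidefinite operator $\mathbb E_kF_k$ has norm at most $4\alpha$.

*Step 2: the undamped iteration.* Let $\ell=\lceil2/\sqrt\lambda\rceil\le3/\sqrt\lambda$ and $N=2\ell$. Define $f_0=e_0$ and $f_{k+1}=(I-2P_k)f_k$. We claim that
$$\sum_{k<N}\|P_kf_k\|^2\ge\frac N4\|e_0\|^2. \tag{14}$$

The ranges of $P_0$ and $P_1$ are complementary. By the two-subspace decomposition [25], the space is an orthogonal sum of lines and planes invariant under both projectors. On each line, one projector is the identity and the other is zero. On each plane, they project onto two lines meeting at an angle $\varphi\in(0,\pi/2)$. It suffices to prove (14) on each summand. On a line, the sum equals $\frac N2\|e_0\|^2$.

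To bound $\varphi$, let $v$ be supported on $U_{\rm b}$ and $v'$ on $U_{\rm f}$. By Lemma 2,
$$\|v-v'\|^2\ge\tfrac\lambda4\|v-v'\|_{\mathbf D}^2\ge\tfrac\lambda4\|v\|_{\mathbf D}^2=\tfrac\lambda4\|v\|^2 .$$
Hence $\sin\varphi\ge\sqrt\lambda/2$.

In a plane, $I-2P_k$ is, up to sign, the reflection in the range of $P_k$. Alternating the two reflections gives $\|P_kf_k\|^2=\cos^2(\psi+k\varphi)\|e_0\|^2$ for some $\psi$. Summing a geometric series,
$$\sum_{k<N}\cos^2(\psi+k\varphi)\ge\frac N2-\frac1{2\sin\varphi}\ge\frac N2-\frac1{\sqrt\lambda}\ge\frac N4 .$$
This proves (14).

*Step 3: comparison.* Put $p_k=P_ke_k$ and $S=\sum_{k<N}\mathbb E\|p_k\|^2$. By (12),
$$e_{k+1}=(I-2P_k)e_k+w_k,\qquad w_k=\eta p_k+\omega F_kp_k .$$
Step 1 gives
$$\|\mathbb E_kw_k\|\le(\eta+8\alpha)\|p_k\|,\qquad \mathbb E_k\|w_k-\mathbb E_kw_k\|^2\le16\alpha\|p_k\|^2 .$$

The difference $e_k-f_k$ is the sum of the vectors $w_j$, $j<k$, each transformed by a deterministic isometry. We bound the conditional means by the triangle and Cauchy–Schwarz inequalities. The centered parts are martingale differences, so they are orthogonal in mean square. For $k\le N$, this gives
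$$\big(\mathbb E\|e_k-f_k\|^2\big)^{1/2}\le\big(\sqrt N(\eta+8\alpha)+4\sqrt\alpha\big)\sqrt S .$$

Let $K=\sqrt\lambda+\eta+12\alpha$. By (14) and Minkowski's inequality,
$$\tfrac12\sqrt N\,\|e_0\|\le\big(1+N(\eta+8\alpha)+4\sqrt{N\alpha}\big)\sqrt S\le\big(2+N(\eta+12\alpha)\big)\sqrt S\le NK\sqrt S .$$
Thus $S\ge\|e_0\|^2/(4NK^2)$.

*Step 4: the decrease.* By (13), $\mathbb E_k\|\tilde P_ke_k\|^2\ge(1-4\alpha)\|p_k\|^2\ge\frac12\|p_k\|^2$. Summing (12) and using $\omega\ge1$ and $\ell^2\le9/\lambda$, we obtain
$$\|e_0\|^2-\mathbb E\|e_N\|^2\ge\frac{\eta S}2\ge\frac{\eta}{16\ell K^2}\|e_0\|^2\ge\ell\beta\,\|e_0\|^2,\qquad \beta=\frac{\eta\lambda}{144K^2}.$$

The same argument applies, conditionally on the past, to each later block of $\ell$ iterations. Since $\|e\|$ never increases,
$$\mathbb E\|e^{(n)}\|^2\le\exp(-\beta(n-\ell))\,\|e^{(0)}\|^2 .$$
Finally, $K^2\ge4\eta\sqrt\lambda$ gives $\beta\ell\le1/192$, which proves (10). For $\eta=(\sqrt\lambda+\alpha)/2$ we have $K\le25\eta$, so $1/\beta=\mathcal O((\sqrt\lambda+\alpha)/\lambda)$. □
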